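# A short proof of the Bessel solution path of the accelerated t-SNE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Iwasaki & Hino (2025), which expresses the linearized early exaggeration dynamics of t-SNE under Nesterov acceleration through Bessel and modified Bessel functions. We prove it, with existence and uniqueness, by differentiating one power series and writing down one differential inequality. The argument needs no change of variables, no theory of Bessel's equation and no information on the signs of the eigenvalues, so the formula holds without the original asymptotic assumptions. This also repairs the original proof, whose lemma on these signs has a counterexample. The same series gives short proofs of the accompanying results on the small step size limit and on cluster formation.

## 1 Introduction

Plots produced by t-SNE (van der Maaten & Hinton, 2008) are a standard way to look for clusters in high-dimensional data. The clusters take shape during the first phase of the algorithm, called early exaggeration (EE). Cai & Ma (2022) explained this by approximating the EE stage with a linear system driven by a graph Laplacian. Iwasaki & Hino (2025), cited below as IH, carried the analysis over to Nesterov's accelerated gradient method (NAG) (Nesterov, 1983). Their main result, Theorem 6.4, solves the resulting ordinary differential equation (ODE): the cluster modes follow the modified Bessel function $I_1$, and the other modes follow the Bessel function $J_1$.

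Their proof first determines the sign of each eigenvalue, and then transforms each mode into one of two classical equations according to that sign. However, the two answers are the same power series, and this series can be checked directly against the original ODE. We build the proof on this observation. As in IH, our object is the linearized EE stage, and we do not study the linearization error.

### 1.1 Contributions

Our results are listed below, and their proofs are in the Appendix.

- We prove Theorem 6.4 of IH for every sample size, exaggeration parameter and time. The whole proof is Appendix A.1, and it uses nothing about Bessel functions beyond their definition. [Theorem 4.1]
- We determine which part of the sign pattern asserted in Lemma 6.3 of IH is valid. The remaining part is false, and the solution formula does not need it. [Proposition 4.2]
- From the same series, we obtain the convergence of the NAG iterates to the ODE, with an explicit rate and without convexity. We also obtain the clustering result without the sign lemma. [Propositions 5.1, 5.2]

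### 1.2 Key take aways for t-SNE users

The closed form can be used without checking any eigengap condition. Such conditions matter only for deciding whether the embedding shows the clusters.

When evaluating the formula, the initial embedding must first be expanded in the eigenvector basis. Inserting its raw entries gives the trajectory of a different initial point.

## 2 Related work

The theorem draws on continuous-time optimization and on the older theory of singular Cauchy problems. We review both and then compare the proofs.

### 2.1 Gradient methods and Bessel functions

The closest earlier work is Su et al. (2016, Section 3.2), whose derivation is the shortest we know. For a convex quadratic objective, they diagonalize the NAG ODE and transform each mode into Bessel's equation. They then quote the fact that its solutions finite at the origin are multiples of $J_1$. Sheng & Ali (2022) and Ryu (2026) use their formula, and IH add a second transformation for negative eigenvalues. Paek (2026) allows complex eigenvalues and starts at a positive time. He also reduces to Bessel's equation, using solutions of the second kind and treating the zero eigenvalue separately.

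For nonlinear objectives, well-posedness is proved by approximation and compactness in Su et al. (2016), and is formulated through an integral equation in Morteza & Wright (2026). Their global statements assume that the objective is convex or bounded below. Both assumptions fail for a quadratic with a negative eigenvalue.

In discrete time, Kindermann (2021) represents the NAG iterates by Gegenbauer polynomials, and our Eq. (8) is an expanded form of his representation. Paquette et al. (2020) derive Bessel asymptotics for Nesterov's polynomials through Legendre polynomials.

### 2.2 Singular Cauchy problems

Our ODE is a finite-dimensional Euler–Poisson–Darboux equation, and both of our tools are classical in that subject. The solution operator is known as the Bessel operator function (Glushak, 2020), and its power series for a bounded operator is standard. Fusaro (1968) uses power series to obtain existence and uniqueness among analytic functions. For the energy method, see Shishkina (2022), and for uniqueness in Hilbert space, see Donaldson & Goldstein (1976). We claim no novelty for these tools. Our contribution is to show that their most elementary forms replace the entire argument for the theorem of IH.

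### 2.3 Comparison of the proofs

| Step | Su et al. (convex case only) | IH | This paper |
|---|---|---|---|
| Signs of the eigenvalues | assumed | Lemma 6.3 | not needed |
| Changes of variables to a Bessel equation | one | two, and a limit for zero | none |
| The series solves the equation | quoted | quoted twice | one line |
| There is no other solution | quoted | implicit | one inequality |
| Fitting a constant at the origin | once | twice | not needed |

Thus we keep only the two steps that the earlier proofs delegate to the theory of Bessel's equation, and we carry out both in full.

## 3 The t-SNE algorithm in the EE stage

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $[n]=\{1,\dots,n\}$. The Laplacian of a symmetric matrix $\mathbf B$ is $\mathbf L(\mathbf B)=\operatorname{diag}(\mathbf B\mathbf 1_n)-\mathbf B$.

Given data $X_1,\dots,X_n$ with $n\ge2$ and bandwidths $\tau_i>0$, t-SNE forms the matrix $\mathbf P=(p_{ij})$ with zero diagonal and

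$$
p_{ij}=\frac{p_{i|j}+p_{j|i}}{2n},\qquad
p_{j|i}=\frac{\exp(-\|X_i-X_j\|_2^2/2\tau_i^2)}{\sum_{s\ne i}\exp(-\|X_i-X_s\|_2^2/2\tau_i^2)}\qquad(i\neq j).
\tag{1}
$$

For an exaggeration parameter $\alpha>0$, the linearized EE stage is governed by

$$
\mathbf A=\mathbf L(\alpha\mathbf P-\mathbf H_n),\qquad
\mathbf H_n=\frac{\mathbf 1_n\mathbf 1_n^\top-\mathbf I_n}{n(n-1)}.
$$

Since $\mathbf x^\top\mathbf L(\mathbf P)\mathbf x=\frac12\sum_{i,j}p_{ij}(x_i-x_j)^2$, the matrix $\mathbf L(\mathbf P)$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf u_1=n^{-1/2}\mathbf 1_n,\mathbf u_2,\dots,\mathbf u_n$. The definition of $\mathbf H_n$ gives $\mathbf L(\mathbf H_n)=(\mathbf I_n-\mathbf u_1\mathbf u_1^\top)/(n-1)$. Hence

$$
\mathbf A\mathbf u_i=\sigma_i\mathbf u_i,\qquad \sigma_1=0,\qquad \sigma_i=\alpha\lambda_i-\frac1{n-1}\quad(i\ge2).
\tag{2}
$$

For $1\le R<n$, put $\mathbf U=(\mathbf u_1,\dots,\mathbf u_R)$ and $\mathbf U_\perp=(\mathbf u_{R+1},\dots,\mathbf u_n)$.

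The two coordinates of the embedding evolve independently under the linearized dynamics. We therefore fix one of them, drop its index $l$, and denote its initial value by $\mathbf y\in\mathbb R^n$.

## 4 Gradient flow with NAG

The continuous-time model of NAG is the initial value problem

$$
\ddot{\mathbf Y}(t)+\frac3t\dot{\mathbf Y}(t)+\mathbf A\mathbf Y(t)=0\quad(t>0),\qquad
\mathbf Y(0)=\mathbf y,\quad\dot{\mathbf Y}(0)=0
\tag{3}
$$

(IH, Eq. (21) and Appendix F.1). As in Su et al. (2016), a solution is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$.

Consider the entire function

$$
F(x)=\sum_{j\ge0}c_j(-x)^j,\qquad c_j=\frac1{4^j\,j!\,(j+1)!}.
$$

The series that define $J_1$ and $I_1$ (Olver & Maximon, 2010, 10.2.2 and 10.25.2) read

$$
\frac{2J_1(z)}z=F(z^2),\qquad \frac{2I_1(z)}z=F(-z^2).
\tag{4}
$$

Both quotients are given their limiting value $1$ at $z=0$. They depend only on $z^2$, so the entries in the following theorem are well defined and real for either sign of $\sigma_i$.

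**Theorem 4.1.** *(Solution path) For all $n\ge2$, $\alpha>0$, $1\le R<n$ and $\mathbf y\in\mathbb R^n$, problem (3) has exactly one solution. For every $t\ge0$, it is given by*

$$
\mathbf Y(t)=F(t^2\mathbf A)\,\mathbf y
=\mathbf U\boldsymbol\Gamma_1(t)\mathbf U^\top\mathbf y+\mathbf U_\perp\boldsymbol\Gamma_2(t)\mathbf U_\perp^\top\mathbf y,
\tag{5}
$$

*where*

$$
\boldsymbol\Gamma_1(t)=\operatorname{diag}\Big(1,\frac{2I_1(t\sqrt{-\sigma_2})}{t\sqrt{-\sigma_2}},\dots,\frac{2I_1(t\sqrt{-\sigma_R})}{t\sqrt{-\sigma_R}}\Big),
$$

$$
\boldsymbol\Gamma_2(t)=\operatorname{diag}\Big(\frac{2J_1(t\sqrt{\sigma_{R+1}})}{t\sqrt{\sigma_{R+1}}},\dots,\frac{2J_1(t\sqrt{\sigma_n})}{t\sqrt{\sigma_n}}\Big).
$$

Eq. (5) is Eq. (24) of IH. Their initial values $\mathbf y^{(0)}_{l,1:R}$ and $\mathbf y^{(0)}_{l,R+1:n}$ are our $\mathbf U^\top\mathbf y$ and $\mathbf U_\perp^\top\mathbf y$. Indeed, their Appendix F.4 passes to the eigenvector basis without changing notation, and setting $t=0$ forces this reading.

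### 4.1 Well-conditioned matrices and the signs of the eigenvalues

A symmetric matrix $\mathbf P^*$ with nonnegative entries is called *well-conditioned* if its weighted graph has $R\ge2$ connected components. For such a matrix, set

$$
\varepsilon=\|\mathbf L(\mathbf P^*-\mathbf P)\|,\qquad \gamma=\lambda_{R+1}(\mathbf L(\mathbf P^*))>0.
$$

IH state their theorem under the following conditions as $n\to\infty$, where $a\gg b$ means $b/a\to0$.

**(T1.N)** $\alpha\gg(n\lambda_{R+1})^{-1}$ and $t=o(n^{1/2})$.

**(T2.N)** For some well-conditioned $\mathbf P^*$, we have $\gamma\gg\max\{(t^2\alpha)^{-1},\varepsilon\}$ and $t^2\varepsilon=o(1)$.

In their discussion and in their Eq. (F.65), the last requirement appears in the form

$$
t^2\alpha\varepsilon=o(1).
\tag{6}
$$

Theorem 4.1 assumes none of these conditions, so it contains Theorem 6.4 of IH under either reading. In the original proof, the conditions enter through Lemma 6.3, which asserts that $\sigma_R\le0<\sigma_{R+1}$ for large $n$. The next proposition shows how much of that assertion is true.

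**Proposition 4.2.** *(Signs of the eigenvalues)*

1. *Under (T1.N), $\sigma_{R+1},\dots,\sigma_n>0$ for all large $n$.*
2. *If $\alpha\varepsilon\le1/(n-1)$, then $\sigma_1,\dots,\sigma_R\le0$.*
3. *There are data and parameters, indexed by even $n\ge4$, that satisfy (T1.N), (T2.N) and (6) with $R=2$, and for which $\sigma_2>0$ for every such $n$.*

The gap in IH lies in their Appendix D.4, on which the proof of Lemma 6.3 is modeled. There, the tolerance in the definition of a limit is chosen to depend on $n$. By part 3, a proof of their theorem under its stated assumptions must allow a cluster mode to have a positive eigenvalue. The function $F$ covers this case automatically.

## 5 Consequences of the solution path

### 5.1 Asymptotic behavior of the update equation

With step size $h>0$ and $\mathbf w^{(0)}=\tilde{\mathbf y}^{(0)}=\mathbf y$, the linearized NAG iteration is, for $k\ge1$,

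$$
\tilde{\mathbf y}^{(k)}=(\mathbf I_n-h\mathbf A)\mathbf w^{(k-1)},\qquad
\mathbf w^{(k)}=\tilde{\mathbf y}^{(k)}+\frac{k-1}{k+2}\big(\tilde{\mathbf y}^{(k)}-\tilde{\mathbf y}^{(k-1)}\big).
\tag{7}
$$

Its solution has the same coefficients $c_j$, with powers of time replaced by falling factorials. We write $(x)_r=x(x-1)\cdots(x-r+1)$ and $(x)_0=1$.

**Proposition 5.1.** *(Small step size limit) For $k\ge1$,*

$$
\tilde{\mathbf y}^{(k)}=\sum_{0\le 2j<k}c_j\,(k-1)_{2j}\,(-h\mathbf A)^j(\mathbf I_n-h\mathbf A)^{k-j}\,\mathbf y.
\tag{8}
$$

*Consequently, with $a=\|\mathbf A\|$ and any $T>0$,*

$$
\max_{0\le k\le T/\sqrt h}\big\|\tilde{\mathbf y}^{(k)}-\mathbf Y(k\sqrt h)\big\|_2
\le\frac32\big(e^{aT\sqrt h}-1\big)F(-aT^2)\,\|\mathbf y\|_2.
\tag{9}
$$

The right-hand side is $O(\sqrt h)$ as $h\to0$. This proves Proposition 6.2 of IH and justifies (3) as the limit of (7).

### 5.2 Implicit regularization

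Let $\boldsymbol\Pi$ be the orthogonal projection onto the null space of $\mathbf L(\mathbf P^*)$. This space consists of the vectors that are constant on each connected component. Thus $\boldsymbol\Pi\mathbf y$ places every point at the initial mean of its cluster.

**Proposition 5.2.** *(Clustering and early stopping) Let $\mathbf y\ne0$. Under (T1.N) and (T2.N),*

$$
\lim_{n\to\infty}\frac{\|\mathbf Y(t)-\boldsymbol\Pi\mathbf Y(t)\|_2}{\|\mathbf y\|_2}=0.
\tag{10}
$$

*If (6) also holds, then*

$$
\lim_{n\to\infty}\frac{\|\mathbf Y(t)-\boldsymbol\Pi\mathbf y\|_2}{\|\mathbf y\|_2}=0.
\tag{11}
$$

*Without (6), the limit (11) can fail.*

These are the two conclusions of Proposition 6.5 of IH for NAG. Their proofs below use only that $F$ is continuous, $F(0)=1$ and $F(x)\to0$ as $x\to+\infty$. Replacing $F(x)$ by $e^{-x}$ and $t^2$ by $t/(1-m)$ therefore gives the corresponding statement for constant momentum $m$.

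## 6 Conclusion

The solution path of the accelerated t-SNE is a single matrix power series, $F(t^2\mathbf A)\mathbf y$. It solves the ODE because $4j(j+1)c_j=c_{j-1}$, and it is the only solution because the singular damping term can only decrease the energy. The functions $J_1$ and $I_1$ are two ways of writing $F$. Assumptions on the spectrum enter only afterwards, when one asks whether the path reveals the clusters.

## A Solution of the ODE for NAG

### A.1 Proof of Theorem 4.1

*Existence.* The power series $\mathbf Y(t)=F(t^2\mathbf A)\mathbf y=\sum_{j\ge0}c_jt^{2j}(-\mathbf A)^j\mathbf y$ converges for all $t$, because $c_j\le1/j!$. It satisfies $\mathbf Y(0)=\mathbf y$ and $\dot{\mathbf Y}(0)=0$. Differentiating term by term and using $4j(j+1)c_j=c_{j-1}$, we get

$$
\ddot{\mathbf Y}+\frac3t\dot{\mathbf Y}
=\sum_{j\ge1}4j(j+1)\,c_j\,t^{2j-2}(-\mathbf A)^j\mathbf y=-\mathbf A\mathbf Y.
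$$

*Uniqueness.* Let $\mathbf Z$ be the difference of two solutions, and put $E=\|\mathbf Z\|_2^2+\|\dot{\mathbf Z}\|_2^2$. For $t>0$,

$$
\dot E=2\dot{\mathbf Z}^\top(\mathbf I_n-\mathbf A)\mathbf Z-\frac6t\|\dot{\mathbf Z}\|_2^2\le\|\mathbf I_n-\mathbf A\|\,E.
$$

So the continuous function $e^{-\|\mathbf I_n-\mathbf A\|t}E(t)\ge0$ is nonincreasing on $[0,\infty)$. It vanishes at $t=0$, and hence $\mathbf Z\equiv0$.

*Bessel form.* By (2), $\mathbf Y(t)=\sum_iF(t^2\sigma_i)\,\mathbf u_i\mathbf u_i^\top\mathbf y$, and $F(t^2\sigma_1)=1$. Apply (4) with $z=t\sqrt{-\sigma_i}$ for $2\le i\le R$ and with $z=t\sqrt{\sigma_i}$ for $i>R$. This gives (5). ∎

### A.2 Remarks on the hypotheses

The first two steps apply to any real square matrix $\mathbf A$, including one that is not diagonalizable.

The condition $\dot{\mathbf Y}(0)=0$ is automatic for a solution on $(0,\infty)$ that is continuous at $0$. Indeed, the ODE says that $\frac{d}{dt}(t^3\dot{\mathbf Y})=-t^3\mathbf A\mathbf Y$, so $\dot{\mathbf Y}=t^{-3}\mathbf b+O(t)$ near $0$ for a constant vector $\mathbf b$. Boundedness of $\mathbf Y$ forces $\mathbf b=0$.

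## B Signs of the eigenvalues

We use Weyl's inequality: the $i$-th smallest eigenvalues of symmetric matrices $\mathbf B$ and $\mathbf C$ differ by at most $\|\mathbf B-\mathbf C\|$. Since $\mathbf L(\mathbf P^*)$ is positive semidefinite with an $R$-dimensional null space, it gives

$$
\lambda_R\le\varepsilon,\qquad\lambda_{R+1}\ge\gamma-\varepsilon.
\tag{B.1}
$$

### B.1 Proof of Proposition 4.2

Part 1 follows from (2) and $n\alpha\lambda_{R+1}\to\infty$. Part 2 follows from (2) and (B.1).

For part 3, place $n/2$ data points at each of two locations a distance $\sqrt{2\log n}$ apart, and take $\tau_i=1$. The Gaussian weights in (1) are $1$ within a group and $1/n$ between the groups, so every denominator equals $(n-1)/2$. With

$$
p=\frac2{n(n-1)},
$$

the off-diagonal entries of $\mathbf P$ are $p$ within a group and $p/n$ between the groups. Define $\mathbf P^*$ by setting the latter entries to zero, so that $R=2$.

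Let $\mathbf v$ equal $1$ on the first group and $-1$ on the second. Direct multiplication gives the following eigenvalues.

| Eigenvectors | $\mathbf L(\mathbf P)$ | $\mathbf L(\mathbf P^*)$ |
|---|---|---|
| $\mathbf 1_n$ | $0$ | $0$ |
| $\mathbf v$ | $p$ | $0$ |
| vectors with sum zero on each group | $(n+1)p/2$ | $np/2$ |

Thus $\lambda_2=\varepsilon=p$ and $\lambda_3>\gamma=1/(n-1)$. Choose $\alpha=n$ and $t=n^{1/4}$. Then

$$
n\alpha\lambda_3>n,\qquad \frac{t^2}{n}\to0,\qquad t^2\alpha\gamma>\sqrt n,\qquad
\frac\varepsilon\gamma=\frac2n,\qquad t^2\varepsilon\le t^2\alpha\varepsilon=\frac{2\sqrt n}{n-1}.
$$

So (T1.N), (T2.N) and (6) hold. However, $\sigma_2=np-\frac1{n-1}=\frac1{n-1}>0$. ∎

## C Consequences of the solution path

### C.1 Proof of Proposition 5.1

By (7), $\tilde{\mathbf y}^{(k)}=r_k(h\mathbf A)\mathbf y$, where the polynomials $r_k(s)$ satisfy $r_1=1-s$, $r_2=(1-s)^2$ and

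$$
(k+2)r_{k+1}=(1-s)\big[(2k+1)r_k-(k-1)r_{k-1}\big]\qquad(k\ge2).
$$

For $s\neq1$, write $r_k=(1-s)^kg_k$ and $z=-s/(1-s)$. Since $1/(1-s)=1-z$, the recursion becomes

$$
(k+2)g_{k+1}-(2k+1)g_k+(k-1)g_{k-1}=(k-1)z\,g_{k-1},\qquad g_1=g_2=1.
$$

We check that $g_k=\sum_jc_j(k-1)_{2j}z^j$ solves it. The initial values are correct, and the constant terms on both sides vanish. For $j\ge1$, the coefficient of $z^j$ on the left is

$$
c_j(k-1)_{2j-1}\big[k(k+2)-(2k+1)(k-2j)+(k-2j)(k-2j-1)\big].
$$

The bracket equals $4j(j+1)$. The coefficient is therefore $c_{j-1}(k-1)_{2j-1}$, which is the coefficient on the right. We obtain the polynomial identity $r_k(s)=\sum_{0\le2j<k}c_j(k-1)_{2j}(-s)^j(1-s)^{k-j}$, which proves (8).

For (9), the case $k=0$ is trivial. Let $k\ge1$ and $t=k\sqrt h\le T$, and put

$$
b_j=h^j(k-1)_{2j}=\prod_{i=1}^{2j}\max\{t-i\sqrt h,0\}.
$$

Replacing the factors by $t$ one at a time gives, for $j\geq 1$,

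$$
0\le t^{2j}-b_j\le j(2j+1)T^{2j-1}\sqrt h.
$$

For $0\le i\le k$, we also have $\|(\mathbf I_n-h\mathbf A)^i-\mathbf I_n\|\le(1+ha)^k-1\le\delta$, where $\delta=e^{aT\sqrt h}-1$. Comparing (8) with the series for $\mathbf Y(t)$ yields

$$
\|\tilde{\mathbf y}^{(k)}-\mathbf Y(t)\|_2
\le\Big(\delta F(-aT^2)+\sqrt h\sum_{j\ge1}j(2j+1)c_ja^jT^{2j-1}\Big)\|\mathbf y\|_2.
$$

Since $j(2j+1)c_j\le c_{j-1}/2$, the second term in the parentheses is at most $\frac12aT\sqrt h\,F(-aT^2)\le\frac12\delta F(-aT^2)$. This proves (9). ∎

### C.2 Proof of Proposition 5.2

We follow the splitting into cluster modes and residual modes used by Cai & Ma (2022) and IH.

For real $x$, we have $|J_1(x)|\le1$ (Olver & Maximon, 2010, 10.14.1). Hence (4) shows that $F(x)\to0$ as $x\to+\infty$, and $F$ is bounded on $[-1,\infty)$. By (2), (B.1), (T1.N) and (T2.N),

$$
\min_it^2\sigma_i\ge-\frac{t^2}{n-1}\to0,\qquad
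\min_{i>R}t^2\sigma_i\ge t^2\alpha(\gamma-\varepsilon)-\frac{t^2}{n-1}\to\infty.
$$

Therefore $\|\boldsymbol\Gamma_1\|=O(1)$ and $\|\boldsymbol\Gamma_2\|\to0$.

Next we derive two bounds of the type of Davis & Kahan (1970). Every $\mathbf x\in\mathbb R^n$ satisfies $\|\mathbf L(\mathbf P^*)\mathbf x\|_2\ge\gamma\|(\mathbf I_n-\boldsymbol\Pi)\mathbf x\|_2$ and $\|\mathbf L(\mathbf P)\mathbf x\|_2\ge\lambda_{R+1}\|\mathbf U_\perp^\top\mathbf x\|_2$. Together with (B.1) and $\mathbf L(\mathbf P^*)\boldsymbol\Pi=0$, these give

$$
\gamma\|(\mathbf I_n-\boldsymbol\Pi)\mathbf U\|\le\|\mathbf L(\mathbf P^*)\mathbf U\|\le\lambda_R+\varepsilon\le2\varepsilon,
$$

$$
(\gamma-\varepsilon)\|\mathbf U_\perp^\top\boldsymbol\Pi\|\le\|\mathbf L(\mathbf P)\boldsymbol\Pi\|\le\varepsilon.
$$

By (5) and the first bound,

$$
\|(\mathbf I_n-\boldsymbol\Pi)F(t^2\mathbf A)\|\le\frac{2\varepsilon}\gamma\|\boldsymbol\Gamma_1\|+\|\boldsymbol\Gamma_2\|\to0,
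$$

which proves (10).

If (6) holds, then $\max_{i\le R}|t^2\sigma_i|\le t^2\alpha\varepsilon+t^2/(n-1)\to0$, so $\|\boldsymbol\Gamma_1-\mathbf I_R\|\to0$. Using the identity

$$
\mathbf U\mathbf U^\top-\boldsymbol\Pi=(\mathbf I_n-\boldsymbol\Pi)\mathbf U\mathbf U^\top-\boldsymbol\Pi\mathbf U_\perp\mathbf U_\perp^\top,
$$

we obtain, for large $n$,

$$
\|F(t^2\mathbf A)-\boldsymbol\Pi\|\le\|\boldsymbol\Gamma_1-\mathbf I_R\|+\|\boldsymbol\Gamma_2\|+\frac{2\varepsilon}\gamma+\frac\varepsilon{\gamma-\varepsilon}\to0.
$$

This proves (11).

Finally, take the data of Appendix B.1 with $t=n^{1/4}$, $\alpha=n^2$ and $\mathbf y=\mathbf v$. Increasing $\alpha$ preserves (T1.N) and (T2.N), but now $\sigma_2=(2n-1)/(n-1)>2$. Thus $\mathbf Y(t)=F(t^2\sigma_2)\mathbf v$ with $F(t^2\sigma_2)\to0$, whereas $\boldsymbol\Pi\mathbf y=\mathbf v$. The ratio in (11) tends to $1$, so (6) cannot be omitted. ∎
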